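# Undecidability of the strongest Riemann-derivative necessary condition in $C^{1,1}$ optimization with three objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how far second-order optimality conditions written with the Riemann derivative can be strengthened. Let $\mathbf R^n$, $n\ge3$, be ordered by the Pareto cone. We prove that no algorithm decides whether a connected finite union of rational segments is the Riemann derivative, in a critical direction, of some $C^{1,1}$ function at a local weakly efficient solution. Even an infinite, effectively listed family of checkable necessary conditions cannot reject all the sets that are not. The same holds for ideal solutions when $n\ge4$. One variable and no constraints suffice. In contrast, we find the best necessary condition of this kind for $n=1$. We also give a sufficient condition for efficiency which, at stationary points and for the same class of sets, is best possible and decidable.

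**Keywords:** vector optimization, Riemann derivatives, second-order optimality conditions, undecidability.

## 1. Introduction

Second-order conditions for functions with a locally Lipschitz derivative were obtained by Hiriart-Urruty, Strodiot and Nguyen (1984) for scalar problems and by Guerraggio and Luc (2001) for vector problems. Both papers use Clarke's second-order subdifferential. Ginchev, Guerraggio and Rocca (2004) replaced it by a smaller set, the Riemann derivative $f''_R(x^0,u)$, and so strengthened both the necessary and the sufficient conditions. Related results are in Ginchev, Guerraggio (1998) and La Torre (2003).

Later work sharpened the conditions by changing the derivative. Ginchev, Guerraggio and Rocca (2006) characterized isolated minimizers of order two through the Dini derivative. Bednařík, Pastor (2008) and Dvorská (2013) treated $\ell$-stable functions, and Tuyen (2025) uses limiting second-order subdifferentials. To our knowledge, it has not been determined what the Riemann derivative itself can tell about optimality.

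In this paper we show that the necessary conditions in Riemann derivatives can be improved, but cannot be completed effectively. For the Pareto cone and three or more objectives, the rational polygonal sets that rule out weak efficiency are not recursively enumerable. Those that do not rule it out may require a function whose derivative has an uncomputably large Lipschitz constant. The same is true of ideal solutions with four or more objectives (Theorem 4.1 and Corollary 4.1). For weak efficiency, the corresponding questions about the Clarke and Dini derivatives have elementary answers.

The sufficient conditions behave differently. At stationary points and for polygonal derivatives, the best condition for efficiency is given by a self-similar hull of the derivative. For the Pareto cone and rational data it is decidable (Theorem 5.1).

Earlier lower bounds concern other tasks, such as testing local optimality of a given function (Murty, Kabadi, 1987) or finding approximate second-order stationary points of $C^{1,1}$ functions (Guan, So, 2026). Undecidability is also known for systems of polynomial difference equations (Pogudin, Scanlon, Wibmer, 2019). Here no equation is available, since only the limit set of a curve is prescribed.

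## 2. Preliminary concepts

Let $C\subset\mathbf R^n$ be a closed convex pointed cone with nonempty interior, and let $S$ be the unit sphere of $\mathbf R^m$. The function $f:\mathbf R^m\to\mathbf R^n$ is always of class $C^{1,1}$ at $x^0$, that is, $f'$ exists and is Lipschitz near $x^0$.

The point $x^0$ is a local *weakly efficient*, *efficient* or *ideal* solution if, for all $x$ near $x^0$, the difference $f(x)-f(x^0)$ lies respectively in $(-\operatorname{int}C)^c$, $(-C\setminus\{0\})^c$ or $C$. To treat the first and last notions together, we write $F$ for either $(-\operatorname{int}C)^c$ or $C$ and speak of local $F$-solutions. In both cases $F$ is a closed cone and $F+C\subseteq F$. A direction $u\in S$ is *critical* if $f'(x^0)u\in-C$.

For $t>0$ set
$$\Delta_R(t,u)=\frac{f(x^0+2tu)-2f(x^0+tu)+f(x^0)}{t^2},\qquad \Delta_D(t,u)=\frac{f(x^0+tu)-f(x^0)-tf'(x^0)u}{t^2/2}.$$
Their sets of cluster points as $t\to0^+$ are the *Riemann derivative* $f''_R(x^0,u)$ and the *Dini derivative* $f''_D(x^0,u)$. As limit sets of bounded continuous curves, both are compact and connected.

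DEFINITION 2.1 *A set $R\subset\mathbf R^n$ is weakly (respectively ideally) admissible if $R=f''_R(x^0,u)$ for some $m$, some $f$, some local weakly efficient (respectively ideal) solution $x^0$ and some critical direction $u$.*

A necessary condition on the set $f''_R(x^0,u)$ is a property shared by all admissible sets. The strongest one is therefore admissibility itself.

DEFINITION 2.2 *A network is a nonempty connected finite union of closed segments. It is rational if their endpoints are rational. A function $f$ of class $C^{1,1}$ realizes a set $R$ if $f(0)=0$, $f'(0)=0$ and $f''_R(0,u)=R$ for all $u\in S$.*

For a bounded function $y$ on $\mathbf R$ put
$$Ay(s)=\sum_{i=0}^\infty2^{-i-1}y(s-i).$$
Then $p=Ay$ is the only bounded solution of $2p(s)-p(s-1)=y(s)$. The next lemma is a limiting form of identity (1) in Ginchev, Guerraggio, Rocca (2004). Dyadic summation of this kind goes back to Marcinkiewicz, Zygmund (1936).

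LEMMA 2.1 *Let $\Lambda$ be a Lipschitz constant of $f'$ near $x^0$, let $u\in S$ and let $t_k\to0^+$. There is a $9\Lambda$-Lipschitz curve $y:\mathbf R\to f''_R(x^0,u)$ such that, along a subsequence,*
$$\Delta_R(2^st_k,u)\to y(s),\qquad\Delta_D(2^{s+1}t_k,u)\to Ay(s)\qquad(s\in\mathbf R).$$
*If $x^0$ is a local $F$-solution and $u$ is critical, then $Ay(s)\in F$ for all $s$.*

*Proof.* For small $t$, the numerator $g(t)$ of $\Delta_D(t,u)$ satisfies $\|g'(t)\|\le\Lambda t$ and $\|g(t)\|\le\Lambda t^2/2$. Hence $\|\Delta_D\|\le\Lambda$ and $\|t\,\partial_t\Delta_D\|\le4\Lambda$. By the Arzelà–Ascoli theorem, a subsequence of the functions $s\mapsto\Delta_D(2^{s+1}t_k,u)$ converges to a bounded function $p$ with Lipschitz constant $4\Lambda\ln2\le3\Lambda$.

Since $\Delta_R(t,u)=2\Delta_D(2t,u)-\Delta_D(t,u)$, we may take $y(s)=2p(s)-p(s-1)$. Under the last assumption, $g(t)\in F+C\subseteq F$ for small $t$, so $p(s)\in F$. ■

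LEMMA 2.2 *Let $y:\mathbf R\to\mathbf R^n$ be of class $C^2$ with $y,y',y''$ bounded. Let $R$ be its set of cluster points at $-\infty$, and let $m\ge1$.*

*(i) The function $f(x)=\frac12\|x\|^2Ay(\log_2\|x\|-1)$, $f(0)=0$, realizes $R$.*

*(ii) If $\operatorname{dist}(Ay(s),F)\to0$ as $s\to-\infty$, then $0$ is a local $F$-solution for some function realizing $R$.*

*(iii) If $\operatorname{dist}(Ay(s_k),-C)\to0$ for some $s_k\to-\infty$, then $0$ fails to be a local weakly efficient solution for some function realizing $R$.*

*Proof.* (i) Off the origin $f''$ is bounded and $f'(x)=O(\|x\|)$, so $f$ is of class $C^{1,1}$ and $f'(0)=0$. Moreover $\Delta_D(2^{s+1},u)=Ay(s)$, whence $\Delta_R(2^s,u)=y(s)$.

(ii), (iii) Choose $c$ such that the unit ball about $c$ lies in $C$. In case (ii) put $\varepsilon(s)=\operatorname{dist}(Ay(s),F)$. In case (iii) put $\varepsilon(s_k)=\operatorname{dist}(Ay(s_k),-C)$ and $\varepsilon=0$ elsewhere. Mollifying $\min(e^s,1)+\sup_{s'\le s+1}\varepsilon(s')$ gives a smooth function $\eta>\varepsilon$ that tends to $0$ at $-\infty$, with $\eta,\eta',\eta''$ bounded.

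Apply (i) to $\tilde y(s)=y(s)\pm(2\eta(s)-\eta(s-1))c$. It has the same cluster set as $y$, and $A\tilde y=Ay\pm\eta c$. The plus sign gives $A\tilde y\in F$ in case (ii). The minus sign gives $A\tilde y(s_k)\in-\operatorname{int}C$ in case (iii). ■

## 3. Stronger necessary conditions for weakly efficient and ideal solutions

We first recall the known second-order conditions.

THEOREM 3.1 (Ginchev, Guerraggio, Rocca, 2004, Theorems 3.3 and 3.4) *A weakly admissible set meets $(-\operatorname{int}C)^c$. The convex hull of an ideally admissible set meets $C$.*

These conditions require the existence of one suitable point. In fact every point of the derivative is restricted.

THEOREM 3.2 *(i) If $R$ is weakly admissible, then $r+R$ meets $(-\operatorname{int}C)^c$ for every $r\in R$.*

*(ii) If $R$ is ideally admissible, then $r+\operatorname{conv}R$ meets $C$ for every $r\in R$.*

*(iii) The converse of (i) holds if $R$ is compact and star-shaped with respect to a point $b\in R\cap C$.*

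*Proof.* Apply Lemma 2.1 with $y(0)=r$. Then $r+Ay(-1)=2Ay(0)\in F$ and $Ay(-1)\in\operatorname{conv}R$. This proves (ii), and (i) follows since $-\operatorname{int}C$ is convex.

For (iii), take a sequence $r_k\in R$ whose cluster set is $R$. By separation, there are a unit linear functional $\xi_k$, nonnegative on $C$, and a point $r_k'\in R$ with $\xi_k(r_k+r_k')\ge0$. We may assume that $r'_k$ maximizes $\xi_k$ on $R$, so that $\xi_k(r_k')\ge0$.

Form a sequence $v_1,v_2,\dots$ from blocks, the $k$-th consisting of $k$ copies of $b$, then $r_k$, then $k$ copies of $r'_k$. Put $p_j=\sum_{i\ge0}2^{-i-1}v_{j+i}$. For $j$ in the $k$-th block, $\xi_k(p_j)\ge-O(2^{-k})$.

Let $\chi\ge0$ be smooth, with support in $(0,1)$ and maximum $1$. Set $y=b$ on $[0,\infty)$ and
$$y(-j+\tau)=b+\chi(\tau)(v_j-b)\qquad(j\ge1,\ 0\le\tau\le1).$$
The cluster set of $y$ is $R$, and $Ay(-j+\tau)=b+\chi(\tau)(p_j-b)$. This point is within $O(2^{-k})$ of the half-space $\{\xi_k\ge0\}\subseteq(-\operatorname{int}C)^c$. Lemma 2.2(ii) applies. ■

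COROLLARY 3.1 *For $n=1$ and $C=\mathbf R_+$, the admissible sets are exactly the intervals $[\alpha,\beta]$ with $\alpha+\beta\ge0$. Thus at a local minimizer*
$$\liminf_{t\to0^+}\Delta_R(t,u)+\limsup_{t\to0^+}\Delta_R(t,u)\ge0,$$
*and no stronger condition on the set $f''_R(x^0,u)$ holds.*

For instance, $[-2,1]$ passes the test of Theorem 3.1 but never occurs at a minimizer.

## 4. Undecidability of the strongest necessary conditions

In this section $C=\mathbf R^n_+$. We turn a Turing machine into finitely many networks, at least one of which is admissible if and only if the machine halts. The condition $Ay\in F$ will force the point $y(s)$ to read information from $y(s-1)$, so that the part of the curve between them serves as a tape. The main difficulty is that the curve may stop, turn back or enter a wrong branch.

Let $M$ be a one-tape Turing machine that starts at cell $1$ of a blank tape and never moves to the left of that cell. After halting, its configuration stays fixed. The non-halting machines of this kind are not recursively enumerable.

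The first lemma uses the familiar encoding of computations by periodic and deterministic tilings; compare Gurevich, Koryakov (1972) and Kari (1992). We prove the form that we need.

LEMMA 4.1 *From $M$ one can compute a finite set $Q$, elements $\star,I\in Q$ and a partial map $\phi:Q\times Q\to Q$, undefined at $(I,I)$, with the following properties.*

*(i) If $M$ halts, there are $d\ge3$ and a periodic sequence $(x_i)_{i\in\mathbf Z}$ in $Q$, containing $\star$, such that $x_i=\phi(x_{i-1},x_{i-d})$ for all $i$.*

*(ii) Let $Z(k,j)\in Q$, for $k,j\ge-1$ and $k+j\ge0$, satisfy $Z(0,0)=\star$ and*
$$Z(k,j)=\phi(Z(k,j-1),Z(k-1,j))\qquad(k,j\ge0,\ k+j\ge1).\tag{1}$$
*If $Z(0,d)\ne I$ for some $d\ge2$, then $M$ halts within $d$ steps.*

*Proof.* Write configurations with tape letters, including the blank $B$, and with *head letters*, which record a state and a tape letter. A head letter is *final* if its state is halting and *active* otherwise.

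Let $c_k(j)$ be the letter in cell $j-k$ after $k$ steps. Then $c_k(j)=B$ for $j\le0$, and a rule $\delta$ read off from $M$ gives
$$c_{k+1}(j)=\delta(c_k(j-2),c_k(j-1),c_k(j)).$$
The position $\pi_k$ of the head letter in $c_k$ satisfies $\pi_0=1$, $\pi_k\ge k+1$ and $0\le\pi_{k+1}-\pi_k\le2$.

The set $Q$ consists of two *markers* $\star,\#$, two symbols $J,I$, and all triples of letters. Non-markers have a *content*: $\gamma(J)=c_0(1)$, $\gamma(I)=B$ and $\gamma(c,c',c'')=c$. The map $\phi$ is defined only in the following cases.

1. If $a$ is not a marker, then $\phi((c,c',c''),a)=(\delta(c'',c',\gamma(a)),\gamma(a),c')$ and $\phi(\#,a)=\phi((B,B,B),a)$.
2. If $a$ is not a marker, $a\ne I$ and $\gamma(a)$ is not active, then $\phi(\star,a)=J$ and $\phi(J,a)=\phi(I,a)=I$.
3. If $a$ is a marker, then $\phi(I,a)=\#$. Also, $\phi((c,c',c''),a)$ is $\#$ if neither $c'$ nor $c''$ is a head letter, and is $\star$ if one of them is final.

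For $d\ge3$ consider the rows of length $d$
$$\rho_0=(\star,J,I,\dots,I),\qquad\rho_k=(\#,\tau_k(1),\dots,\tau_k(d-1))\quad(k\ge1),$$
where $\tau_k(j)=(c_k(j),c_{k-1}(j),c_{k-1}(j-1))$. By rule 1, a row that begins with $\#$ and follows $\rho_k$ according to (1) is $\rho_{k+1}$. Let $k^*$ be the least $k$ with $\pi_k\ge d-2$. Then $k^*\le d-3$ and $\pi_{k^*}\in\{d-2,d-1\}$.

(i) Take $d$ so large that $M$ has halted by step $k^*$, and repeat the word $\rho_0\rho_1\cdots\rho_{k^*+1}$ periodically. Rule 3 produces $\#$ after each of $\rho_0,\dots,\rho_{k^*}$, and $\star$ after $\rho_{k^*+1}$. The last row contains neither $I$ nor an entry with active content, so rule 2 then reproduces $\rho_0$.

(ii) Take $d$ minimal. The rules force $Z(0,1)=J$ and $Z(0,2)=I$. Thus $d\ge3$, row $0$ in columns $0,\dots,d-1$ is $\rho_0$, and $Z(0,d)=\#$. By rule 3, $Z(k,0)$ and $Z(k,d)$ are markers for all $k\ge0$.

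Suppose that row $k\le k^*$ is $\rho_k$. If $Z(k+1,0)=\star$, rule 2 must apply in columns $1,\dots,d-1$. Then the head letter of $c_k$ is final and we are done. Otherwise row $k+1$ is $\rho_{k+1}$.

We may therefore assume that row $k^*+1$ is $\rho_{k^*+1}$. Since $Z(k^*+1,d)$ is defined, rule 3 shows that the head letter of $c_{k^*}$ is final. ■

Identify $Q$ with $\{1,\dots,q\}$ and put $W=4q$, $L=10W$. We build a graph $\Gamma$ with vertex set $Q$. For each $(b,a)$ in the domain of $\phi$, it has a *track* $T(b,a)$: a copy of $[0,L]$ with $0$ glued to $b$ and $L$ glued to $\phi(b,a)$. The coordinate along the tracks is a continuous *level* function $\lambda:\Gamma\to\mathbf R/L\mathbf Z$. On $T(b,a)$ we mark:

- a *first gate* at level $2W$ and a *second gate* at level $4W+4a$;
- *hills* at levels $2W-2$, $2W-1$ and $4W+4i-3$ for $i=1,\dots,q$;
- one more hill at level $4W+4b-1$, which records the initial vertex.

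Define $h:\Gamma\to[-5,8]$ to be $8$ at hills, $-5$ at gates, $0$ at distance at least $1/10$ from these points, and affine in between.

Let $z:\mathbf R\to\Gamma$ be continuous, and let $\theta:\mathbf R\to\mathbf R$ be a continuous lift of $\lambda\circ z$. We call $z$ a *run* if there is an integer $N$ such that, for all $s$,
$$|\theta(s)-\theta(s-1)-N|\le9/10,\tag{2}$$
$$h(z(s-1))>0\quad\text{whenever } z(s)\text{ is a gate}.\tag{3}$$

A run need not be monotone. To control it, we show that the future predicted from its present position does not change as it moves. This is a continuous relative of Post's (1947) argument that backward steps do not affect the outcome of a deterministic computation.

LEMMA 4.2 *Let $z$ be a run such that $z(0)$ is the first gate of a track with initial vertex $\star$. Put $\Omega=\max_{-1\le s\le0}|\theta(s)-\theta(0)|$. Then $M$ halts within $3\Omega+9$ steps.*

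*Proof.* Choose the lift with $\theta(0)=2W$.

*Step 1: alignment.* Gates and hills have integer levels. By (2) and (3), if $z(s)$ is a gate, then $z(s-1)$ is at distance less than $1/10$ from a hill whose lifted level is exactly $\theta(s)-N$.

In particular, $2W-N$ is a hill level modulo $L$, so $N\ne0$. By (2), $\theta$ maps $\mathbf R$ onto $\mathbf R$. Hence $z$ crosses some track completely and visits its second gate, at some level $g=4W+4a$. So $g-N$ is also a hill level modulo $L$.

Apart from $2W-2$ and $2W-1$, all hill levels are odd numbers in $(4W,5W)$. If $2W-N$ were in $(4W,5W)$ modulo $L$, then $g-N$ would be in $(6W,8W)$, which is impossible. Thus $N\equiv1$ or $2\pmod L$. Since $g-2$ is not a hill level, $N=\nu L+1$ for an integer $\nu$. It follows that
$$|\theta(s)-\theta(s-1)-\nu L|<2\quad\text{for all } s.\tag{4}$$
A hill at level $4W+4a-1$ occurs only on tracks with initial vertex $a$. Hence:

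(∗) If $z(s)$ is the second gate of $T(b,a)$ and $(i-1)L<\theta(s)<iL$, then $z(s-1)$ lies on a track with initial vertex $a$, and $(i-1-\nu)L<\theta(s-1)<(i-\nu)L$.

*Step 2: prediction.* Extend $\phi$ to a total map on pairs from $Q\cup\{\bot\}$, with value $\bot$ wherever it was undefined. For $i\in\mathbf Z$ and $s$ in the open set $U_i=\{s:\theta(s)<(i+1)L\}$, define $X(s,i)$ as follows.

(a) If $\theta(s)=iL$, it is the vertex $z(s)$. If $\theta(s)>iL$, it is the initial vertex of the track containing $z(s)$.

(b) If $(i-1)L<\theta(s)<iL$ and $z(s)$ is strictly beyond the second gate of its track, it is the terminal vertex of that track.

(c) Otherwise, $X(s,i)=\phi\big(X(s,i-1),X(s-1,i-1-\nu)\big)$.

In case (c) we have $\theta(s)\le(i-1)L+5W$. Hence $s\in U_{i-1}$ and, by (4), $s-1\in U_{i-1-\nu}$. On passing from $(s,i)$ to either pair on the right of (c), the positive number $(i+1)L-\theta(s)$ drops by at least $L-2$. So the recursion terminates.

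We claim that $X(\cdot,i)$ is constant near each $s\in U_i$. This is clear in cases (a) and (b): when $\theta(s)=iL$, nearby points lie just after the start or just before the end of a track incident to the vertex $z(s)$.

In case (c), the right-hand side is constant near $s$ by induction on the depth of the recursion. Nearby points also fall under (c), unless $(i-1)L<\theta(s)<iL$ and $z(s)$ is the second gate of some $T(b,a)$. In that case (a) and (∗) give $X(s,i-1)=b$ and $X(s-1,i-1-\nu)=a$. So (c) gives $\phi(b,a)$, which is also the value given by (b) beyond the gate. This proves the claim.

If $\theta(s)<iL$, let $s'$ be a point nearest to $s$ with $\theta(s')=iL$. The interval between $s$ and $s'$ lies in $U_i$, so $X(s,i)=z(s')$. In particular, $X$ never takes the value $\bot$.

*Step 3: the computation.* Put $Z(k,j)=X(k,j+k(\nu+1))$. Let $k,j\ge0$, $k+j\ge1$ and $i=j+k(\nu+1)$. By (4),
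$$\theta(k)\le2W+k(\nu L+2)\le(i-1)L+4W.$$
So (c) applies at $(k,i)$, and it reads as (1). Also $Z(0,0)=\star$.

Put $i_0=\lceil\Omega/L\rceil+2$. By (4), $|\nu|\le i_0-1$. For $i\ge i_0$ we have $[-1,0]\subset U_i$, so $X(-1,i)=X(0,i)=Z(0,i)$. Therefore (c) gives
$$Z(0,2i_0)=\phi\big(Z(0,2i_0-1),Z(0,2i_0-1-\nu)\big).$$
Since $\phi(I,I)=\bot$, one of the two arguments differs from $I$. Both indices lie in $[i_0,3i_0]$. By Lemma 4.1(ii), $M$ halts within $3i_0\le3\Omega+9$ steps. ■

We now enforce (2) and (3) with few objectives. Define two even, continuous, piecewise affine functions by linear interpolation of the following values:

- $\kappa$ has period $1$, and equals $0$ on $[0,\frac16]$ and $-40$ on $[\frac15,\frac12]$;
- $\mu$ has period $2$, and equals $-8$ on $[0,\frac9{20}]$, $0$ at $\frac12$ and $16$ on $[\frac{11}{20},1]$.

Since $\mu(1-\theta)=-2\mu(\theta)$ on $[0,\frac12]$, we have $2\mu(\theta)+\mu(\theta-1)\ge0$ for all $\theta$. Define a map $\ell$ on $\Gamma$ and a function $\Phi$ by
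$$\ell=\big(h+\kappa(\lambda),\ \kappa(\lambda-\tfrac13),\ \kappa(\lambda-\tfrac23)\big),\quad\Phi(v)=\max_jv_j\qquad\text{(weak case)},$$
$$\ell=\big(h,\ \mu(\lambda),\ \mu(\lambda-\tfrac23),\ \mu(\lambda-\tfrac43)\big),\quad\Phi(v)=\min_jv_j\qquad\text{(ideal case)}.$$
For larger $n$, repeat the last component of $\ell$. In both cases $F=\{\Phi\ge0\}$.

LEMMA 4.3 *(i) A continuous map $z:\mathbf R\to\Gamma$ with $\Phi(A(\ell\circ z)(s))>-1/2$ for all $s$ is a run.*

*(ii) If $M$ halts, there are an integer $N>0$ and a periodic path $\zeta:\mathbf R\to\Gamma$ through $\star$, with $\lambda(\zeta(\theta))\equiv\theta \pmod L$, such that*
$$\Phi\Big(\sum_{i=0}^\infty2^{-i-1}\ell(\zeta(\theta-iN))\Big)\ge0\quad\text{for all }\theta.$$

*Proof.* (i) In the average $A$, the values at $s$ and $s-1$ have weights $1/2$ and $1/4$. The others have total weight $1/4$. So if (3) fails at $s$, then
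$$A(h\circ z)(s)\le-\tfrac52+0+2=-\tfrac12.\tag{5}$$

*Weak case.* Choose $j\in\{1,2,3\}$ with $A(\ell_j\circ z)(s)>-1/2$. If the $\kappa$-term of $\ell_j$ were $-40$ at $z(s)$ or $z(s-1)$, this average would be at most $8-10=-2$. Hence both $\theta(s)$ and $\theta(s-1)$ are within $1/5$ of $(j-1)/3+\mathbf Z$. Their difference is within $2/5$ of an integer, which by continuity does not depend on $s$. This gives (2).

At a gate $\theta(s)$ is an integer, so $j=1$. Since $\ell_1\le h$, inequality (5) gives (3).

*Ideal case.* Here (3) follows directly from (5). Suppose that $\theta(s)-\theta(s-1)$ is within $1/10$ of $2\mathbf Z$. Modulo $2$, one of $0,\frac23,\frac43$ is within $1/3$ of $\theta(s)$, and hence within $13/30<9/20$ of $\theta(s-1)$. The corresponding component of $\ell$ is $-8$ at both points. Its average is then at most $-4-2+4=-2$, a contradiction. By continuity, (2) holds with a fixed odd $N$.

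(ii) Take $(x_i)$ and $d$ from Lemma 4.1(i). On $[(i-1)L,iL]$ let $\zeta$ traverse $T(x_{i-1},x_{i-d})$, and put $N=(d-1)L+1$.

If $\zeta(\theta)$ is the second gate of this track, then $\theta-N=(i-d)L+4W+4x_{i-d}-1$. Thus $\zeta(\theta-N)$ is the hill recording the vertex $x_{i-d}$. The remaining hills are present on every track. Consequently, for integer $\theta$, the sequence $h(\zeta(\theta-iN))$, $i\ge0$, takes values in $\{-5,0,8\}$, and each $-5$ is followed by $8,8,0$ or by $8,0,8$. Since $-5+\frac82+\frac88=0$, we get
$$\sum_{i\ge0}2^{-i-1}h(\zeta(\theta-iN))\ge0.$$
This holds for all real $\theta$. Indeed, moving $\theta$ away from the nearest integer multiplies all terms by the same nonnegative factor.

In the weak case, one of $\kappa(\theta),\kappa(\theta-\frac13),\kappa(\theta-\frac23)$ vanishes, and it still vanishes when $\theta$ is replaced by $\theta-iN$. That component has a nonnegative average.

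In the ideal case, $N$ is odd. So each $\mu$-component has an average of the form $(2\mu(\theta')+\mu(\theta'-1))/3\ge0$. ■

THEOREM 4.1 *Let $C=\mathbf R^n_+$, with $n\ge3$ in the weak case and $n\ge4$ in the ideal case. From $M$ one can compute a finite list of rational networks in $[-40,40]^n$ and a rational $\omega>0$ with the following properties.*

*(i) If $M$ halts, then for every $m\ge1$ some network on the list is realized by a function $f:\mathbf R^m\to\mathbf R^n$ that is $C^\infty$ off the origin and satisfies, for all $x$,*
$$\max_jf_j(x)\ge\frac{\|x\|^2}{16}\quad\text{(weak case)},\qquad\min_jf_j(x)\ge\frac{\|x\|^2}{16}\quad\text{(ideal case)}.$$

*(ii) Suppose that a network on the list equals $f''_R(x^0,u)$, where $x^0$ is a local $F$-solution, $u$ is critical and $f'$ is $\Lambda$-Lipschitz near $x^0$. Then $M$ halts within $\Lambda/\omega+10$ steps.*

*Proof.* Subdivide all tracks into pieces of length $1/60$. The map $\ell$ is affine on each piece. At the subdivision points choose rational values of a map $E$ into $\mathbf R^n$, any four of them affinely independent, with
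$$\ell_j+\tfrac18\le E_j\le\ell_j+\tfrac38\qquad(j=1,\dots,n).\tag{6}$$
Such values exist because $n\ge3$, and a search finds them. Extend $E$ affinely to the pieces. Then (6) holds on $\Gamma$, and $E$ is injective, hence a homeomorphism onto its image.

Let $\omega>0$ be a rational lower bound for the lengths of the image segments. The list consists of the sets $E(\Gamma')$, where $\Gamma'$ is a connected union of tracks containing a track with initial vertex $\star$.

(i) Take $\zeta$ and $N$ from Lemma 4.3(ii). Let $\sigma:\mathbf R\to\mathbf R$ be smooth and increasing, with $\sigma(0)=0$, $\sigma(t+\frac1{60})=\sigma(t)+\frac1{60}$, and all derivatives vanishing at $0$. The curve
$$y(s)=E\big(\zeta(\sigma(Ns))\big)$$
is smooth and periodic, and its image is on the list. Since $\sigma(N(s-i))=\sigma(Ns)-iN$, Lemma 4.3(ii) and (6) give $\Phi(Ay(s))\ge1/8$. Apply Lemma 2.2(i).

(ii) Let the network be $E(\Gamma')$. Lemma 2.1 gives a $9\Lambda$-Lipschitz curve $y:\mathbf R\to E(\Gamma')$ with $\Phi(Ay)\ge0$, and we may prescribe $y(0)$ in $E(\Gamma')$. Put $z=E^{-1}\circ y$, and arrange that $z(0)$ is the first gate of a track with initial vertex $\star$. By (6), $\Phi(A(\ell\circ z))\ge-3/8$. So $z$ is a run, and $M$ halts within $3\Omega+9$ steps by Lemma 4.2.

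On $[-1,0]$ the lift $\theta$ crosses at least $60\Omega-2$ intervals $[\frac i{60},\frac{i+1}{60}]$. During each crossing, $y$ traverses a segment of length at least $\omega$. Hence $(60\Omega-2)\omega\le9\Lambda$, which gives $3\Omega+9\le\Lambda/\omega+10$. ■

COROLLARY 4.1 *Fix $n\ge3$ and $C=\mathbf R^n_+$.*

*(i) The rational networks that are not weakly admissible do not form a recursively enumerable set. In particular, weak admissibility is undecidable.*

*(ii) There is no total computable function $\Lambda(R)$ such that every weakly admissible rational network $R\subset[-40,40]^n$ arises in Definition 2.1 with $f'$ being $\Lambda(R)$-Lipschitz near $x^0$.*

*For $n\ge4$ both statements hold for ideal admissibility. All of them remain true if Definition 2.1 is restricted to $m=1$ and $f'(x^0)=0$.*

*Proof.* By Theorem 4.1, $M$ fails to halt exactly when every network on its finite list is inadmissible. An enumeration of the inadmissible networks would thus enumerate the non-halting machines. A function as in (ii) would give a computable bound on the running time of every halting machine. ■

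REMARK 4.1 *Let $n\ge3$. Take any effectively listed sequence of necessary conditions for weak efficiency on the set $f''_R(x^0,u)$, each checkable by an algorithm on rational networks. By Corollary 4.1, some network satisfies all of them and nevertheless rules out weak efficiency. By the growth estimate in Theorem 4.1(i), the same holds for efficient solutions.*

## 5. The best sufficient condition for efficient solutions

We return to a general cone $C$. Define the *dyadic hull* of a compact set $R$ by
$$\Sigma(R)=\Big\{\sum_{i=1}^\infty2^{-i}r_i:\ r_i\in R\Big\}.$$
It is compact, and $R\subseteq\Sigma(R)\subseteq\operatorname{conv}R$. Part (i) below follows the usual argument for the Dini derivative; compare Ginchev, Guerraggio, Rocca (2006).

THEOREM 5.1 *(i) Let $K$ be the closure of $C+f'(x^0)\mathbf R^m$. If $\Sigma(f''_R(x^0,u))\cap(-K)=\emptyset$ for every critical $u$, then $x^0$ is a local efficient solution.*

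*(ii) Let $R$ be a network and $m\ge1$. The origin is a local efficient solution for every function on $\mathbf R^m$ realizing $R$ if and only if $\Sigma(R)\cap(-C)=\emptyset$.*

*(iii) For $C=\mathbf R^n_+$ and rational networks, the condition in (ii) is decidable.*

*Proof.* (i) Otherwise $f(x^0+t_ku_k)-f(x^0)\in-C$ for some $t_k\to0^+$ and $u_k\to u$ in $S$. Then $u$ is critical and $\Delta_D(t_k,u_k)\in-K$. If $\Lambda$ is a Lipschitz constant of $f'$, the mean value inequality gives
$$\|\Delta_D(t_k,u_k)-\Delta_D(t_k,u)\|\le2\Lambda\|u_k-u\|.$$
So the point $Ay(-1)$ of Lemma 2.1 lies in both $-K$ and $\Sigma(f''_R(x^0,u))$, a contradiction.

(ii) Sufficiency follows from (i). Conversely, let $v=\sum2^{-i}r_i\in-C$ with $r_i\in R$. Any two points of $R$ are joined by a broken line with image $R$ and a uniformly bounded number of pieces. Parametrize it smoothly on a unit interval, pausing at the corners and endpoints. The first two derivatives can be bounded in terms of $R$ alone.

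Concatenate such paths into a curve $y$ whose values at $-1,-2,\dots$ are
$$r_1;\quad r_1,r_2;\quad r_1,r_2,r_3;\quad\dots$$
and which is constant on $[-1,\infty)$. Its cluster set is $R$, and $Ay\to v$ along the starts of these groups. Apply Lemma 2.2(iii).

(iii) Write $R=\bigcup_{j=1}^l[a_j,b_j]$ and $P=\Sigma(\{e_1,\dots,e_l\})$, where the $e_j$ are the unit coordinate vectors of $\mathbf R^l$. Grouping terms by segment gives
$$\Sigma(R)=\bigcup_{w\in P}\ \sum_jw_j[a_j,b_j].$$
The sum on the right meets $-C$ exactly when $\sum_j(w_ja_j+t_j(b_j-a_j))\le0$ for some $0\le t_j\le w_j$. Eliminating the $t_j$ gives a computable system $Gw\le g$ with integer entries. We test it on $P$ by a standard automaton construction; compare Boigelot, Jodogne, Wolper (2005).

Let the integer $\beta$ bound the moduli of all these entries. Form a finite directed graph on the integer vectors with entries in $[-\beta,\beta]$, with an arc $v\to v'$ whenever $Ge_j+v'\le2v$ for some $j$.

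An infinite path from $g$ with labels $j_i$ gives $G\sum2^{-i}e_{j_i}\le g$ by summation. Conversely, given this inequality, the vectors
$$v^0=g,\qquad v^k=\Big\lceil G\sum_{i\ge1}2^{-i}e_{j_{k+i}}\Big\rceil\quad(k\ge1)$$
form such a path. So it suffices to check whether a cycle is reachable from $g$. ■

REMARK 5.1 *Part (i) contains Theorem 4.1 of Ginchev, Guerraggio, Rocca (2004). Under its hypotheses, the range of $f'(x^0)$ misses $-\operatorname{int}C$, and $f''_R(x^0,u)\subset\operatorname{int}C$ for critical $u$. A separating functional is then nonpositive on $-K$ and positive on the dyadic hull.*

For $n\le2$, the convex hull of a connected compact set is the union of its chords (Fenchel's theorem; see Hanner, Rådström, 1951). Binary expansions then give $\Sigma(R)=\operatorname{conv}R$. With three objectives the dyadic hull gives a strictly better test.

EXAMPLE 5.1 *Let $C=\mathbf R^3_+$, and let $R$ consist of the segments joining $(7,7,7)$ to $(7,-5,-5)$, $(-5,7,-5)$ and $(-5,-5,7)$. Every point of $R$ has a coordinate equal to $7$ and none below $-5$. So every point of $\Sigma(R)$ has a coordinate at least $1$, and every function realizing $R$ has a local efficient solution at $0$. Yet $(-1,-1,-1)\in\operatorname{conv}R$, so no nonnegative multiplier is positive on all of $R$.*

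## 6. Final remarks

The question of Corollary 4.1 has an easy answer for the two neighbouring derivatives.

A network $D$ is the Dini derivative at a local weakly efficient solution, in a critical direction, if and only if $D\cap(-\operatorname{int}C)=\emptyset$. Necessity follows from Lemma 2.1. For sufficiency, take a smooth periodic curve $p$ with image $D$ and apply Lemma 2.2(i) to $y(s)=2p(s)-p(s-1)$.

A convex polytope $H$ equals Clarke's $\partial^2f(x^0)(u,u)$ in the same situation if and only if it contains a point $v\notin-\operatorname{int}C$. Necessity is the condition of Guerraggio and Luc (2001). For sufficiency, let $g:\mathbf R\to H$ equal $v$, except on the sets $2^{-j}\le|x|\le2^{-j}+2^{-4j}$, $j\ge1$, where it takes the vertices of $H$ in cyclic order. Fix $c\in\operatorname{int}C$ and solve $f''=g+12x^2c$ with $f(0)=f'(0)=0$. Then $\partial^2f(0)(1,1)=H$ and
$$f(x)=\tfrac12x^2v+x^4c+O(|x|^5),$$
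so $0$ is a local weakly efficient solution.

For the Pareto cone, weak admissibility is thus explicit when $n=1$ and undecidable when $n\ge3$. We do not know whether it is decidable when $n=2$, where $\Gamma$ need not embed in the image space. Ideal admissibility remains open for $n=2,3$.

## References

BEDNAŘÍK, D. and PASTOR, K. (2008) On second-order conditions in unconstrained optimization. *Math. Program.* **113**, 283–298.

BOIGELOT, B., JODOGNE, S. and WOLPER, P. (2005) An effective decision procedure for linear arithmetic over the integers and reals. *ACM Trans. Comput. Log.* **6**, 614–633.

DVORSKÁ, M. (2013) Vector optimization results for $\ell$-stable data. *Acta Univ. Palacki. Olomuc., Math.* **52** (2), 43–52.

GINCHEV, I. and GUERRAGGIO, A. (1998) Second order optimality conditions in nonsmooth unconstrained optimization. *Pliska Stud. Math. Bulgar.* **12**, 39–50.

GINCHEV, I., GUERRAGGIO, A. and ROCCA, M. (2004) $C^{1,1}$ vector optimization problems and Riemann derivatives. *Control and Cybernetics*, No. 2.

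GINCHEV, I., GUERRAGGIO, A. and ROCCA, M. (2006) From scalar to vector optimization. *Appl. Math.* **51**, 5–36.

GUAN, J. and SO, A.M.-C. (2026) On the hardness of deterministic second-order optimization of functions with Lipschitz gradients. arXiv:2607.24120.

GUERRAGGIO, A. and LUC, D.T. (2001) Optimality conditions for $C^{1,1}$ vector optimization problems. *J. Optim. Theory Appl.* **109**, 615–629.

GUREVICH, Yu.Sh. and KORYAKOV, I.O. (1972) Remarks on Berger's paper on the domino problem. *Siberian Math. J.* **13**, 319–321.

HANNER, O. and RÅDSTRÖM, H. (1951) A generalization of a theorem of Fenchel. *Proc. Amer. Math. Soc.* **2**, 589–593.

HIRIART-URRUTY, J.-B., STRODIOT, J.-J. and NGUYEN, V.H. (1984) Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. *Appl. Math. Optim.* **11**, 43–56.

KARI, J. (1992) The nilpotency problem of one-dimensional cellular automata. *SIAM J. Comput.* **21**, 571–586.

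LA TORRE, D. (2003) On generalized derivatives for $C^{1,1}$ vector optimization problems. *J. Appl. Math.* **2003** (7), 365–376.

MARCINKIEWICZ, J. and ZYGMUND, A. (1936) On the differentiability of functions and summability of trigonometrical series. *Fund. Math.* **26**, 1–43.

MURTY, K.G. and KABADI, S.N. (1987) Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.* **39**, 117–129.

POGUDIN, G., SCANLON, T. and WIBMER, M. (2019) Solving difference equations in sequences: universality and undecidability. arXiv:1909.03239.

POST, E.L. (1947) Recursive unsolvability of a problem of Thue. *J. Symbolic Logic* **12**, 1–11.

TUYEN, N.V. (2025) On second-order Karush–Kuhn–Tucker optimality conditions for $C^{1,1}$ vector optimization problems. arXiv:2503.00927.
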